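\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathrm{D}}

\begin{document}
\begin{frontmatter}
\title{Polynomial Port-Hamiltonian Immersion of Passive Systems:\\ A Local Criterion and a Generic Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Every minimal passive linear system is port-Hamiltonian (pH). We ask whether a passive polynomial system has a polynomial pH form once additional states and a free choice of Hamiltonian are allowed. We treat systems without feedthrough at an equilibrium with minimal linearization. A polynomial pH realization with a nondegenerate energy minimum and positive definite dissipation at its initial state exists if and only if the system has an algebraic strict storage function near the equilibrium.

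Our main result is that this condition fails generically, even when transcendental liftings are admitted. A single-input system with strictly passive linearization is locally an analytic pH system. Yet for almost every such system with at least two states and an input vector field of degree at least two, no storage function is differential algebraic. The system then has no invariant immersion into a polynomial or differential algebraic pH system of any dimension, and no realization by one at a nondegenerate energy minimum. Examples show that the obstruction also occurs for globally defined pH systems.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Sum-of-squares methods need polynomial models, whereas energy-based methods are built on port-Hamiltonian (pH) models \cite{vdSJ}. Many nonlinear systems become polynomial when coordinates are added \cite{FK,Ohtsuka,PP}, but the new equations need not respect the energy structure. Itani, Schaller, Worthmann and Faulwasser \cite{ISWF} asked whether both structures can be had at once. For pH systems with a rational Hamiltonian and differential algebraic (DA) structure matrices, they propose an invariant immersion into a polynomial system. It retains the energy, the conjugate output and, on its range, the dissipated power. Related liftings preserve stable equilibria \cite{CP} or make a given energy quadratic \cite{SDK}.

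These works leave open whether the two structures are compatible in themselves. Suppose that a system is pH in one set of coordinates and polynomial in another. Is there a third description, of any dimension and with any Hamiltonian, that is both? For minimal linear systems, the positive real lemma says yes \cite{Willems,BMV}. For nonlinear systems, a sufficiently regular storage function yields a pH form \cite{MQR,KBRS}, but one does not learn what kind of function it is. Examples without polynomial Lyapunov functions \cite{AKP,LF} do not settle the matter. The one in \cite{AKP}, for instance, has the Lyapunov function $\log(1+x_1^2)+x_2^2$, which a lifting makes polynomial.

In this paper, we answer the question for polynomial systems without feedthrough at an equilibrium with minimal linearization. Theorem~\ref{thm:criterion} is a local positive real lemma. It states that a polynomial pH realization with a nondegenerate energy minimum and positive definite dissipation at its initial state exists exactly when there is an \emph{algebraic} strict storage function near the equilibrium.

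Theorems~\ref{thm:port} and~\ref{thm:generic} are the main results. They concern single-input systems with strictly passive linearization, at least two states, and an input vector field of degree at least two. All these systems are locally analytic pH systems, but almost none has a DA storage function. For almost all of them, this excludes three kinds of target system, in every dimension:
\begin{itemize}[itemsep=0pt]
\item DA pH systems reached by an invariant immersion, including the relaxed targets of \cite{ISWF};
\item DA pH systems initialized at a nondegenerate minimum of the Hamiltonian;
\item polynomial pH systems with a radially unbounded Hamiltonian, initialized anywhere.
\end{itemize}
The thresholds on dimension and degree are sharp (Remark~\ref{rem:sharp}), and some restriction on the target is unavoidable (Remark~\ref{rem:tank}). To our knowledge, these results are new.

The transcendence proof borrows its strategy from nonlinear differential Galois theory. There, first integrals are studied through a Galois groupoid \cite{Casale}, whose size is bounded from below by variational equations \cite{CW} and by specialization of parameters \cite{CD}. We give a direct argument that does not use that theory.

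Section~\ref{sec:prelim} states the problem and collects tools. Section~\ref{sec:criterion} proves the criterion, and Section~\ref{sec:generic} proves the generic obstruction. Section~\ref{sec:examples} gives globally defined examples, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation}
We write $\D$ for the Jacobian, $\nabla^2$ for the Hessian, $L_X$ for the Lie derivative along $X$, and $e_i$ for the unit vectors. An analytic germ is \emph{algebraic} if it is algebraic over $\R(x)$. A polynomial matrix is a \emph{sum of squares} if it equals $TT^\top$ for a polynomial matrix $T$.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Problem Statement}
Our starting point is a system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\R^n,\quad u,y\in\R^m,
\end{equation}
with polynomial $f$, $g=[g_1\ \cdots\ g_m]$ and $h$. Put $A=\D f(0)$, $B=g(0)$ and $C=\D h(0)$.

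\begin{assumption}[Minimal linearization]\label{ass:min}
We have $f(0)=0$ and $h(0)=0$, the pair $(A,B)$ is controllable, and $(A,C)$ is observable.
\end{assumption}

A differentiable storage function $S$ for the supply rate $u^\top y$ satisfies $L_fS\le0$ and
\begin{equation}\label{eq:port}
g^\top\nabla S=h,
\end{equation}
see \cite{HM}. We call \eqref{eq:port} the \emph{port equation}.

\begin{definition}[Strict storage germ]
A \emph{strict storage germ} is an analytic solution of \eqref{eq:port} near the origin of the form $S=\frac12x^\top Px+O(|x|^3)$ with $P\succ0$ and $A^\top P+PA\prec0$.
\end{definition}

Such a germ can exist only if the linearization is \emph{strictly passive}, by which we mean that some $P=P^\top$ satisfies
\begin{equation}\label{eq:lmi}
P\succ0,\qquad A^\top P+PA\prec0,\qquad PB=C^\top.
\end{equation}

The target systems have the form
\begin{equation}\label{eq:ph}
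\dot z=\bar f(z)+G(z)u,\quad \bar y=\bar h(z),\qquad \bar f=(J-R)\nabla H,\quad \bar h=G^\top\nabla H,
\end{equation}
with data $J,R,G,H$ that are analytic on an open set $\mathcal Z\subseteq\R^N$. System \eqref{eq:ph} is \emph{pH} if $J=-J^\top$, $R=R^\top\succeq0$ and $H\ge0$ on $\mathcal Z$. It is a \emph{polynomial pH system} if, in addition, $\mathcal Z=\R^N$ and the data are polynomial. A state $z_0$ is a \emph{nondegenerate minimum} if $\nabla H(z_0)=0$ and $\nabla^2H(z_0)\succ0$. It is a \emph{strict rest state} if also $R(z_0)\succ0$. We address two questions:
\begin{itemize}[itemsep=0pt]
\item[i)] \emph{When does a polynomial pH system reproduce the input-output behavior of \eqref{eq:sys}?}
\item[ii)] \emph{Is it enough that \eqref{eq:sys} is itself an analytic pH system?}
\end{itemize}

\subsection{Immersions and Realizations}

\begin{definition}[Invariant immersion \cite{Ohtsuka,ISWF}]
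An analytic map $\Psi$ from a nonempty open set $\mathcal D\subseteq\R^n$ to $\mathcal Z$ is an \emph{invariant immersion} of \eqref{eq:sys} into \eqref{eq:ph} if
\[
\D\Psi\,f=\bar f\circ\Psi,\qquad \D\Psi\,g=G\circ\Psi,\qquad h=\bar h\circ\Psi .
\]
It is \emph{lifted} if $x_1,\dots,x_n$ are among its components.
\end{definition}

\begin{definition}[Realization]
System \eqref{eq:ph} \emph{realizes} \eqref{eq:sys} \emph{at} $z_0$ if the following holds for every finite sequence of constant inputs, applied for sufficiently short times: the output of \eqref{eq:ph} from $z_0$ equals the output of \eqref{eq:sys} from the origin.
\end{definition}

Every immersion in the sense of \cite[Definition~1]{ISWF} that is defined at the origin gives a realization at $\Psi(0)$, whether it is invariant or not. A realization may have hidden states that are not functions of $x$.

On $\R^n\times\mathcal Z$, define the joint vector fields $\hat f=(f,\bar f)$ and $\hat g_i=(g_i,G_i)$ and the output error $\varrho(x,z)=h(x)-\bar h(z)$. Expanding the outputs in powers of the durations shows that realization at $z_0$ is equivalent to the following condition:
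\begin{equation}\label{eq:lie}
\varrho\text{ and all its iterated Lie derivatives along }\hat f,\hat g_1,\dots,\hat g_m\text{ vanish at }(0,z_0).
\end{equation}

\subsection{Differential Algebraic Functions}
An analytic germ or a formal power series, real or complex, is \emph{DA} if its partial derivatives of all orders generate an algebra of finite transcendence degree. This is equivalent to the definition by one algebraic differential equation per variable used in \cite{Ohtsuka,ISWF}. By the identity theorem, an analytic function on a connected open set is DA as soon as one of its germs is. Algebraic germs are DA. We call \eqref{eq:ph} DA if all its data are.

\begin{lemma}[Closure properties]\label{lem:closure}
The following hold for analytic germs and for formal power series.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Sums, products, derivatives and compositions of DA functions are DA. So are quotients, whenever they are again analytic germs or power series.
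\item If $\Gamma$ is DA and $\D\gamma(s)=\Gamma(s,\gamma(s))$, then $\gamma$ is DA. In particular, the implicit function theorem preserves the DA property.
\end{enumerate}
\end{lemma}
\begin{proof}
These facts are classical. Sums, products, derivatives and quotients lie in the differential field generated by the given functions. For the other cases, note that a substitution is an algebra homomorphism, so it cannot increase the transcendence degree. The derivatives of $\alpha\circ\beta$ are polynomials in the functions $(\partial^\nu\alpha)\circ\beta$ and $\partial^\nu\beta$. The derivatives of $\gamma$ are polynomials in $\gamma$ and the functions $(\partial^\nu\Gamma)(s,\gamma(s))$.
\end{proof}

Algebraic germs are likewise closed under the operations in (i) and under the implicit function theorem \cite{BCR}. The next lemma is our source of non-DA functions.

\begin{lemma}[Independent primitives]\label{lem:prim}
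Let $\chi$ be an analytic germ in one variable $t$, transcendental over $\C(t)$, with $\chi'=\beta\chi$ and $\beta\in\C(t)$. For $j\ge1$, let $b_j\in\C(t)$ be such that $r'+j\beta r=b_j$ has no solution $r\in\C(t)$. Then primitives of $b_j\chi^j$, $j\ge1$, are algebraically independent over $\C(t,\chi)$.
\end{lemma}
\begin{proof}
Ostrowski's theorem \cite{Ostrowski} concerns a differential field $K\supseteq\C$ of meromorphic germs. It states that if primitives of elements of $K$ are algebraically dependent over $K$, then a nontrivial $\C$-linear combination of them lies in $K$. Dependence would therefore give $\sum_jc_jb_j\chi^j=\varphi'$ with $\varphi\in\C(t,\chi)$ and some $c_j\ne0$. Expand $\varphi=\sum_jr_j\chi^j$ in $\C(t)((\chi))$, where the derivation acts termwise. Then $r_j'+j\beta r_j=c_jb_j$, a contradiction.
\end{proof}

\section{A Positive Real Lemma up to Immersion}\label{sec:criterion}
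We first pass from storage functions to pH forms. Both steps of the next lemma are standard, cf.\ \cite{MQR,BIW}. We include them because the class of the resulting functions matters here.

\begin{lemma}[Local pH form]\label{lem:form}
Let Assumption~\ref{ass:min} hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $S$ is a strict storage germ, there are local coordinates $\zeta$ in which $S=\frac12|\zeta|^2$ and \eqref{eq:sys} reads
\begin{equation}\label{eq:morse}
\dot\zeta=\big(J_0(\zeta)-L(\zeta)L(\zeta)^\top\big)\zeta+G_0(\zeta)u,\qquad y=G_0(\zeta)^\top\zeta,
\end{equation}
with $J_0$ skew-symmetric and $L(0)$ invertible. If $S$ is DA or algebraic, then so are the change of coordinates, $J_0$, $L$ and $G_0$.
\item If $m=1$ and \eqref{eq:lmi} is feasible, then a strict storage germ exists.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A germ $\varphi$ with $\varphi(0)=0$ equals $\sum_ix_i\varphi_i$, where
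\[
\varphi_i=\big[\varphi(x_1,\dots,x_i,0,\dots,0)-\varphi(x_1,\dots,x_{i-1},0,\dots,0)\big]/x_i .
\]
Using this twice gives $S=\frac12x^\top M(x)x$ with $M=M^\top$ and $M(0)=P$. Let $M=U^\top U$ be the Cholesky factorization, and put $\zeta=U(x)x$.

In these coordinates, write the drift as $F(\zeta)\zeta$ in the same way. The matrix $F(0)+F(0)^\top$ is congruent to $A^\top P+PA\prec0$. A second Cholesky factorization thus gives $F=J_0-LL^\top$. The output equation is \eqref{eq:port}. Every operation used preserves DA germs and algebraic germs.

(ii) Since $CB=B^\top PB>0$, the field $g$ is transversal to $\ker C$ at the origin. Let $\phi_t$ be its flow, and define an analytic solution of \eqref{eq:port} by
\begin{equation}\label{eq:char}
S(\phi_t(w))=\tfrac12w^\top Pw+\int_0^th(\phi_\tau(w))\,d\tau,\qquad w\in\ker C .
\end{equation}
The difference $S-\frac12x^\top Px$ vanishes on $\ker C$. Its derivative along $g$ is $h-x^\top Pg=O(|x|^2)$, so the difference is $O(|x|^3)$.
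\end{proof}

Conversely, the Hamiltonian of a target system can be brought down to the original state space, even when the target has hidden states.

\begin{lemma}[Elimination of auxiliary states]\label{lem:red}
Let Assumption~\ref{ass:min} hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $\Psi$ be an invariant immersion, on a connected open set, into a DA system \eqref{eq:ph}. No symmetry or sign conditions are imposed on the data. Then $S=H\circ\Psi$ is a DA solution of \eqref{eq:port}.
\item Let a DA pH system realize \eqref{eq:sys} at a nondegenerate minimum $z_0$. Then \eqref{eq:port} has a DA solution near the origin. It can be chosen algebraic if the target is polynomial, and it is a strict storage germ if $R(z_0)\succ0$.
\item Let a polynomial pH system with radially unbounded $H$ realize \eqref{eq:sys} at some $z_0$. Then there is a semialgebraic function $S:\R^n\to[0,\infty]$, finite on a nonempty open set, such that
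\begin{equation}\label{eq:diss}
S(x(T))\le S(x(0))+\int_0^Tu^\top h(x(t))\,dt
\end{equation}
along all solutions of $\dot x=cf(x)+g(x)u$ with $c\in\{0,1\}$ and constant $u$. On some nonempty open set, $S$ is an algebraic solution of \eqref{eq:port}.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 proves (i). For (ii), Part~2 constructs an invariant manifold of the joint system, and Part~3 minimizes $H$ along its fibers. Part~4 proves (iii). We use throughout that the vectors $\operatorname{ad}_f^jg_i(0)=(-A)^jBe_i$ span $\R^n$.

\paragraph{Part 1}
There are iterated brackets $X_1,\dots,X_n$ of $f$ and the $g_i$ whose determinant is a nonzero polynomial. Let $\bar X_j$ be the same brackets for the target. Then $\D\Psi\,X_j=\bar X_j\circ\Psi$. Near a point where the determinant does not vanish,
\[
\D\Psi=[\bar X_1\ \cdots\ \bar X_n](\Psi)\,[X_1\ \cdots\ X_n]^{-1}.
\]
By Lemma~\ref{lem:closure}, $\Psi$ and $S$ are DA. Moreover, $g^\top\nabla S=(G^\top\nabla H)\circ\Psi=h$.

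\paragraph{Part 2}
Choose brackets $\hat X_1,\dots,\hat X_q$ that form a basis, at $(0,z_0)$, of the values of the Lie algebra generated by the joint fields. By Nagano's theorem \cite{Nagano}, composing their flows parametrizes a small connected analytic manifold $\mathcal O\ni(0,z_0)$ to which the whole Lie algebra is tangent. By \eqref{eq:lie}, all Taylor coefficients of $\varrho$ in this parametrization vanish, so $\varrho=0$ on $\mathcal O$.

The tangent space of $\mathcal O$ projects onto $\R^n$. Hence $\mathcal O$ is locally of the form
\begin{equation}\label{eq:graph}
\mathcal M=\{(x,z(x,s))\},
\end{equation}
where $s$ consists of some components of $z-z_0$. The Jacobian of $z(x,s)$ is a rational expression in the components of the $\hat X_j$ at $(x,z(x,s))$. So $z(x,s)$ is DA by Lemma~\ref{lem:closure}(ii).

If the target is polynomial, we replace $\mathcal O$ by its real Zariski closure $V$, which is irreducible. We show that $(0,z_0)$ is a nonsingular point of $V$, cf.\ \cite{Seidenberg}. Let $E$ be a vector of generators of the ideal of $V$. Every field $\hat X$ of the Lie algebra preserves this ideal, so $L_{\hat X}E=\Xi E$ for a polynomial matrix $\Xi$. Composition with the flow of $\hat X$ therefore multiplies $E$ by an invertible matrix function. It follows that $\operatorname{rank}\D E$ is constant on $\mathcal O$.

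The singular points form a proper algebraic subset of $V$ \cite[Section~3.3]{BCR}, which cannot contain $\mathcal O$. Hence all points of $\mathcal O$ are nonsingular. Near $(0,z_0)$, the set $V$ is thus a manifold of the form \eqref{eq:graph}, now with algebraic $z(x,s)$. In both cases, the joint fields are tangent to $\mathcal M$, and $\varrho=0$ on $\mathcal M$.

\paragraph{Part 3}
Put $\widetilde H(x,s)=H(z(x,s))-H(z_0)$. At the origin its gradient vanishes, and $\partial_s^2\widetilde H\succ0$ because $\partial_sz$ is injective. The equation $\partial_s\widetilde H=0$ thus defines a germ $s^*(x)$. Set
\[
z^*(x)=z(x,s^*(x)),\qquad S(x)=\widetilde H(x,s^*(x)).
\]
These germs are DA, and they are algebraic in the polynomial case. At $(x,s^*(x))$, the derivative of $\widetilde H$ along a tangent vector of $\mathcal M$ equals the derivative of $S$ along its $x$-component. Applying this to the joint fields gives
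\begin{equation}\label{eq:envelope}
g^\top\nabla S=\bar h\circ z^*=h,\qquad L_fS=-(\nabla H^\top R\,\nabla H)\circ z^* .
\end{equation}

Let $Z=\D z^*(0)$ and $\bar P=\nabla^2H(z_0)$. Tangency gives $L_f^jh=(L_{\bar f}^j\bar h)\circ z^*$ for all $j$. Hence $\ker Z\subseteq\ker CA^j$ for all $j$, and $Z$ is injective by observability. Therefore $P:=\nabla^2S(0)=Z^\top\bar PZ\succ0$. The quadratic terms of the second equation in \eqref{eq:envelope} give
\[
A^\top P+PA=-2Z^\top\bar PR(z_0)\bar PZ,
\]
which is negative definite if $R(z_0)\succ0$.

\paragraph{Part 4}
Let $V$ now be the set of all $(x,z)$ at which $\varrho$ and all its iterated Lie derivatives vanish. It is algebraic and contains $(0,z_0)$. By analyticity, it is invariant under the flow of $c\hat f+\sum_iu_i\hat g_i$. Define
\[
S(x)=\min\{H(z):(x,z)\in V\},\qquad\min\emptyset=\infty .
\]
This function is semialgebraic by the Tarski--Seidenberg theorem.

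Along the above flow in $V$ we have $\frac{d}{dt}H(z)\le u^\top h(x)$. Since $H$ is radially unbounded, $z(t)$ exists as long as $x(t)$ does. Starting from a minimizer proves \eqref{eq:diss}. In particular, $S$ is finite on the set reachable from the origin, which has interior points because $(A,B)$ is controllable.

A finite semialgebraic function on an open set is analytic and algebraic on some open subset \cite{BCR}. There, \eqref{eq:diss} with $c=0$ and $u=\pm e_i$ yields \eqref{eq:port}.
\end{proof}

\begin{theorem}[Local positive real lemma up to immersion]\label{thm:criterion}
Under Assumption~\ref{ass:min}, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Some polynomial pH system realizes \eqref{eq:sys} at a strict rest state.
\item System \eqref{eq:sys} has an algebraic strict storage germ.
\item Near the origin, \eqref{eq:sys} has an algebraic lifted invariant immersion $\Psi$ into a polynomial pH system for which $H$ and $R$ are sums of squares and $\Psi(0)$ is a strict rest state.
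\end{enumerate}
Likewise, some DA pH system realizes \eqref{eq:sys} at a strict rest state if and only if \eqref{eq:sys} has a DA strict storage germ.
\end{theorem}
\begin{proof}
The last statement follows from Lemmas~\ref{lem:form}(i) and~\ref{lem:red}(ii). The latter also shows that (i) implies (ii), and (iii) clearly implies (i).

Assume (ii) and pass to \eqref{eq:morse}. We use the local form of the Artin--Mazur theorem \cite[Theorem~8.4.4]{BCR}. It states that finitely many algebraic germs can be completed to a vector $\psi$ of algebraic germs with $E(\zeta,\psi(\zeta))=0$, where $E(\zeta,v)$ is polynomial and $\partial_vE(0,\psi(0))$ is square and invertible. Apply it to the entries of $x(\zeta)$, $J_0$, $L$ and $G_0$. Then append $1/\det\partial_vE$ to $\psi$, and its defining equation to $E$. The enlarged Jacobian is block triangular, hence still invertible.

Now $\Psi(\zeta)=(\zeta,\psi(\zeta))$ satisfies $\D\Psi=\Pi\circ\Psi$ for a polynomial matrix $\Pi$ whose upper block is $I_n$. Let $\hat J=-\hat J^\top$, $\hat L$ and $\hat G$ be polynomial matrices in $z=(\zeta,v)$ that pull back to $J_0$, $L$ and $G_0$. Define
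\[
H=\tfrac12|\zeta|^2+\tfrac12|E|^2,\qquad J=\Pi\hat J\Pi^\top,\qquad R=\Pi\hat L\hat L^\top\Pi^\top+\operatorname{diag}(0,I),\qquad G=\Pi\hat G .
\]
On the range of $\Psi$ we have $\nabla H=(\zeta,0)$ and $\Pi^\top\nabla H=\zeta$. So $\Psi$ is an invariant immersion, and it is lifted because $x$ is part of $\psi$.

The functions $(\zeta,E)$ are local coordinates centered at $\Psi(0)$, so this point is a nondegenerate minimum. Finally, a vector $(a,b)$ in the kernel of $R(\Psi(0))$ has $b=0$ and then $L(0)^\top a=0$. Hence $R(\Psi(0))\succ0$.
\end{proof}

\begin{corollary}[Constant input matrix]\label{cor:const}
Let Assumption~\ref{ass:min} hold and let $g$ be constant. If \eqref{eq:sys} has any strict storage germ, then (i)--(iii) of Theorem~\ref{thm:criterion} hold.
\end{corollary}
\begin{proof}
The Taylor polynomial of degree $1+\deg h$ of the germ still solves \eqref{eq:port}.
\end{proof}

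\begin{remark}[Why the target must be restricted]\label{rem:tank}
Let $S\ge0$ be an analytic storage function of \eqref{eq:sys}. We add a precharged energy reservoir, a device similar to one used in \cite{SDD}:
\[
\dot\xi=pv\,f(\xi)+g(\xi)u,\qquad \dot v=p\,h(\xi)^\top u,\qquad \dot p=-p^3h(\xi)^\top u,\qquad \bar y=pv\,h(\xi).
\]
This is a polynomial pH system with $H=v^2/2$ and $R=0$, in which the only nonzero blocks of $J$ are $J_{\xi v}=-J_{v\xi}^\top=pf$. Start it at $\xi=x_0$, $v=\sqrt{2S(x_0)+2}$, $p=1/v$. Then $pv=1$ persists, passivity gives $v^2\ge2$, and $\bar y=y$.

So an unrestricted immersion always exists, but its Hamiltonian only counts the supplied energy and says nothing about $x$. For short times, the same construction reproduces non-passive systems as well. Each hypothesis of Lemma~\ref{lem:red} rules out this degeneracy.
\end{remark}

\section{A Generic Obstruction}\label{sec:generic}
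Throughout this section, $m=1$ and $n\ge2$. We show that the port equation generically has no DA solution at all.

\begin{theorem}[Differential transcendence of storage functions]\label{thm:port}
Let $h\in\R[x]$ satisfy $h(0)=0$ and $\nabla h(0)\ne0$, and let $k$ be the field generated by its coefficients. Let $g$ be a polynomial vector field of degree $d\ge2$ whose $n\binom{n+d}{n}$ coefficients are algebraically independent over $k$. Then $L_gS=h$ has no DA solution on any nonempty open subset of $\R^n$.
\end{theorem}

The solutions depend on an arbitrary function of $n-1$ variables, and we must exclude all of them. We do this through the transport along $g$, which is the same for every solution.

Write $x=(t,w)$ with $w=(w_1,\dots,w_\ell)$ and $\ell=n-1$. After a linear change of coordinates over $k$, which preserves the hypothesis on $g$, the linear part of $h$ is $w_1$. Put $h_\delta(x)=h(\delta x)/\delta\in k[\delta,x]$, so that $h_0=w_1$. Let $g_a=(g_a^t,g_a^w)$ be the vector field of degree at most $d$ with coefficient vector $a$.

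Consider complex parameters $\theta=(\delta,a,x_0)$ with $x_0=(t_0,w_0)$ and $g_a^t(x_0)\ne0$. Call $\theta$ \emph{generic} if its components are algebraically independent over $k$. Define germs $\Phi$ and $\sigma$ at $x_0$ by
\[
\partial_t\Phi=\frac{g_a^w}{g_a^t}(t,\Phi),\quad\Phi(t_0,w)=w,\qquad
\partial_t\sigma=\frac{h_\delta}{g_a^t}(t,\Phi),\quad\sigma(t_0,w)=0 .
\]
Differentiation in $t$ shows that every formal solution $S$ of $L_{g_a}S=h_\delta$ at $x_0$ obeys
\begin{equation}\label{eq:transport}
S(t,\Phi(t,w))=S(t_0,w)+\sigma(t,w).
\end{equation}

\begin{lemma}[Generic transport]\label{lem:transport}
Let $\theta$ be generic. Restricted to $w=w_0$, each of the following families of functions of $t$ is algebraically independent over $\C$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $t$ together with the entries of $\Phi$, $\partial_w\Phi$ and $\partial_w\sigma$;
\item the functions $\partial_{w_1}^j\sigma$, $j\ge1$.
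\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 reduces each claim to a single value of $\theta$. Parts~2 and~3 supply such values, both with $\delta=0$ and a quadratic field $g_a$.

\paragraph{Part 1}
The Taylor coefficients at $t_0$ of the listed functions belong to $k[\theta,1/g_a^t(x_0)]$. Finitely many monomials in these functions are linearly independent over $\C$ exactly when some maximal minor of their coefficient matrix is nonzero. A minor that is nonzero for one $\theta$ is a nonzero rational function over $k$. It is therefore nonzero for every generic $\theta$.

\paragraph{Part 2}
For (i), we use a Fuchsian system with Zariski dense monodromy, an idea familiar from \cite{TT}. Let $\mathcal G$ be the connected algebraic group of invertible complex matrices
\[
\begin{bmatrix}1&*&*\\0&*&*\\0&0&1\end{bmatrix}
\]
with block sizes $1,\ell,1$, and let $\mathfrak g$ be its Lie algebra. Denote the matrix units by $E_{ij}$, $0\le i,j\le n$. For $\Q$-linearly independent $\lambda_1,\dots,\lambda_\ell$, put
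\[
\Lambda=\sum_{i=1}^{\ell}\lambda_iE_{ii},\qquad \Omega=E_{01}+E_{1n}+\sum_{1\le i\ne j\le\ell}E_{ij}.
\]
The summands of $\Omega$ are eigenvectors of $\operatorname{ad}\Lambda$ with distinct eigenvalues. Each of them thus lies in the Lie algebra generated by $\Lambda$ and $\Omega$. Their brackets give $E_{0j}$, $E_{in}$, $E_{0n}$ and $E_{ii}-E_{jj}$ for $1\le i,j\le\ell$. As $\operatorname{tr}\Lambda\ne0$, the matrices $\Lambda$ and $\Omega$ generate $\mathfrak g$.

Take $\delta=0$, $x_0=(\frac12,0)$ and, for small $\varepsilon\ne0$,
\[
g_a^t=\frac{t(t-1)}{\varepsilon},\qquad g_a^w=e_1+\Big(\lambda_itw_i+\sum_{j\ne i}w_j\Big)_{i=1}^{\ell}.
\]
At $w=0$, the matrix
\[
Y=\begin{bmatrix}1&\partial_w\sigma&\sigma\\0&\partial_w\Phi&\Phi\\0&0&1\end{bmatrix}\in\mathcal G
\qquad\text{solves}\qquad
Y'=\varepsilon\Big(\frac{\Lambda+\Omega}{t-1}-\frac{\Omega}{t}\Big)Y,\quad Y(\tfrac12)=I .
\]
Its monodromy matrices around $t=0$ and $t=1$ are
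\[
M_0=I-2\pi\mathrm i\varepsilon\,\Omega+O(\varepsilon^2),\qquad M_1=I+2\pi\mathrm i\varepsilon(\Lambda+\Omega)+O(\varepsilon^2).
\]
Generating $\mathfrak g$ is an open condition. Hence the principal logarithms $N_j=\log M_j\in\mathfrak g$ generate $\mathfrak g$ for small $\varepsilon\neq0$.

At a simple pole, the monodromy has the same eigenvalues as the exponential of $2\pi\mathrm i$ times the residue \cite[\S16]{IY}. The eigenvalues of $N_0$ and $N_1$ are therefore of the form $2\pi\mathrm i\varepsilon\mu$, where $\mu$ is an eigenvalue of $-\Omega$ or of $\Lambda+\Omega$. Choose $\varepsilon$ such that $1/\varepsilon$ is not in the $\Q$-span of these $\mu$.

For a polynomial $p$ in the matrix entries, $p(e^{sN_j})$ is a finite sum $\sum_\nu q_\nu(s)e^{2\pi\mathrm i\varepsilon\nu s}$. Here the $q_\nu$ are polynomials and the $\nu$ are distinct integer combinations of the $\mu$. By the choice of $\varepsilon$, the numbers $e^{2\pi\mathrm i\varepsilon\nu}$ are distinct. If the sum vanishes for all integers $s$, it thus vanishes identically.

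Consequently, the Zariski closure of the monodromy group contains both one-parameter groups $e^{sN_j}$. Its Lie algebra is then $\mathfrak g$, so it equals $\mathcal G$. A polynomial relation $p(t,Y(t))=0$ continues analytically to $p(t,Y(t)M)=0$ for all $M$ in the monodromy group, and hence for all $M\in\mathcal G$. Thus $p$ vanishes on $\C\times\mathcal G$, which proves (i).

\paragraph{Part 3}
For (ii), take $\delta=0$, $x_0=(1,0)$ and $g_a=(t-w_1)\,(1,w)$. Then $\Phi=e^{t-1}w$ and
\[
\sigma=\int_1^t\frac{w_1e^{\tau-1}}{\tau-w_1e^{\tau-1}}\,d\tau=\sum_{j\ge1}w_1^j\int_1^t\tau^{-j}e^{j(\tau-1)}\,d\tau .
\]
Suppose that $r'+jr=t^{-j}$ had a rational solution. Then $re^{jt}$ would be a meromorphic primitive of $t^{-j}e^{jt}$, although the latter has a nonzero residue at $0$. So Lemma~\ref{lem:prim} applies with $\chi=e^{t-1}$ and proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:port}]
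Suppose that $S$ is a DA solution on a connected open set $\mathcal D$. Part~1 rescales the problem, and Part~2 shows that the transversal derivatives of $S$ satisfy no affine relation with polynomial coefficients. Part~3 turns the single solution $S$ into $n$ independent ones. Part~4 concludes that the transport itself is DA, which contradicts Lemma~\ref{lem:transport}(ii).

\paragraph{Part 1}
Choose a real $\delta$ that is transcendental over the field generated by $k$ and the coefficients of $g$. Replace $g$, $h$, $S$ and $\mathcal D$ by $g(\delta x)$, $h_\delta$, $S(\delta x)/\delta^2$ and $\delta^{-1}\mathcal D$. Then $L_{g_a}S=h_\delta$, where $(\delta,a)$ is algebraically independent over $k$. The field $k_1=k(\delta,a)$ is countable, so $\theta=(\delta,a,x_0)$ is generic for almost every $x_0\in\mathcal D$.

\paragraph{Part 2}
Let $p_0\in\R[x]$ and $p\in\R[x]^\ell$ satisfy $p_0+\partial_wS\,p=0$ on $\mathcal D$. Take $x_0\in\mathcal D$ with $\theta$ generic. Differentiating \eqref{eq:transport} in $w$ at $w_0$ and substituting gives
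\[
p_0(t,\Phi)+\big(\partial_wS(x_0)+\partial_w\sigma\big)(\partial_w\Phi)^{-1}p(t,\Phi)=0 .
\]
By Lemma~\ref{lem:transport}(i), this identity holds with $t$, $\Phi$, $\partial_w\Phi$ and $\partial_w\sigma$ regarded as independent variables. The coefficient of $\partial_w\sigma$ gives $p=0$, and then $p_0=0$.

\paragraph{Part 3}
By Part~2, the countably many functions $p_0+\partial_wS\,p$ with $0\ne(p_0,p)\in k_1[x]^n$ are nonzero and analytic. Fix $x_0\in\mathcal D$ at which none of them vanishes. The cases with $p=0$ show that $\theta$ is generic. Moreover, the entries of $\omega=(1,\partial_wS(x_0))$ are linearly independent over $k_2=k_1(x_0)$.

Let $W\subseteq\C^n$ be the span of the vectors $\gamma(\omega)$, where $\gamma$ runs through the field automorphisms of $\C$ that fix $k_2$. These automorphisms preserve $W$, so they fix its reduced row echelon basis. Their fixed field is $k_2$, so this basis has entries in $k_2$. If $W\ne\C^n$, some nonzero linear form over $k_2$ would annihilate $\omega$, which is impossible. Hence there are $\gamma_1,\dots,\gamma_n$ for which the $\gamma_j(\omega)$ form a basis of $\C^n$.

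Let $S_j\in\C[[x-x_0]]$ arise by applying $\gamma_j$ to the Taylor coefficients of $S$ at $x_0$. This operation is a ring automorphism that commutes with differentiation, maps $\C$ onto $\C$, and fixes $g_a$ and $h_\delta$. Each $S_j$ is therefore a formal DA solution of the same equation. We do not need it to converge.

\paragraph{Part 4}
Put $F=(S_j-S_n)_{j=1}^{\ell}$. The vectors $(1,\partial_wS_j(x_0))=\gamma_j(\omega)$ are linearly independent, so $\partial_wF(x_0)$ is invertible. By \eqref{eq:transport},
\[
F(t,\Phi(t,w))=F(t_0,w).
\]
Lemma~\ref{lem:closure} shows that $\Phi$ is DA. Then $\sigma=S(t,\Phi)-S(t_0,w)$ is DA as well. The restrictions of its derivatives to $w=w_0$ thus have finite transcendence degree, contrary to Lemma~\ref{lem:transport}(ii).
\end{proof}

Fix degree bounds $d_f,d_h\ge1$ and $d_g\ge2$ for $f$, $h$ and $g$. The single-input systems \eqref{eq:sys} within these bounds, with $f(0)=0$ and $h(0)=0$, form a finite-dimensional vector space. Let $\mathcal P$ be the subset on which Assumption~\ref{ass:min} holds and \eqref{eq:lmi} is feasible.

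\begin{theorem}[Generic nonexistence of pH immersions]\label{thm:generic}
Let $n\ge2$. The set $\mathcal P$ is open and nonempty. Every system in $\mathcal P$ is, in suitable analytic coordinates near the origin, a pH system with quadratic Hamiltonian and $R\succ0$. For every system in $\mathcal P$ outside a countable union of algebraic hypersurfaces, none of the following exists, in any dimension $N$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item an invariant immersion, on any nonempty open set, into a DA system \eqref{eq:ph}, even with indefinite $R$;
\item a realization by a DA pH system at a nondegenerate minimum;
\item a realization, at any state, by a polynomial pH system with radially unbounded Hamiltonian.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\mathcal P$ contains the linear system with $A=-\operatorname{diag}(1,\dots,n)$ and $B=C^\top=(1,\dots,1)^\top$. Minimality is an open condition. So is feasibility of \eqref{eq:lmi}, because $P\mapsto PB$ maps the symmetric matrices onto $\R^n$ when $B\ne0$. Lemma~\ref{lem:form} gives the local pH form.

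Outside countably many hypersurfaces, all coefficients of the system are algebraically independent over $\Q$. Theorem~\ref{thm:port} then shows that \eqref{eq:port} has no DA solution on any open set. By Lemma~\ref{lem:red}, each of (i)--(iii) would produce one.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
If $n=1$, the storage germ is a primitive of $h/g$, so it is DA. If $g$ is affine, then $\phi_t(w)$ and the right-hand side of \eqref{eq:char} are exponential polynomials, and $S$ is DA by Lemma~\ref{lem:closure}. In both cases, every single-input system satisfying Assumption~\ref{ass:min} and \eqref{eq:lmi} is locally a DA pH system. Neither $n\ge2$ nor $d_g\ge2$ can therefore be weakened.
\end{remark}

\begin{remark}[Consequences for modeling]
In the coordinates of \eqref{eq:morse}, the systems of Theorem~\ref{thm:generic} have a rational Hamiltonian, as required in \cite[Assumption~1]{ISWF}, and they are immersible into a polynomial system. Yet case (i) excludes all targets of the kind constructed in \cite{ISWF}. The DA hypothesis of that paper thus cannot be weakened to polynomial immersibility.

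Cases (i) and (ii) also cover pH models whose data are neural networks with $\tanh$, logistic or softplus activations. Such networks are DA by Lemma~\ref{lem:closure}, whatever their width and depth.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}
Theorem~\ref{thm:generic} guarantees a pH form only locally, and its proof uses transcendental coefficients. The examples below show that the obstruction depends on neither feature.

\subsection{A Planar System with Integer Coefficients}\label{sec:planar}
Consider
\begin{equation}\label{eq:planar}
\dot x=\begin{bmatrix}0\\x_1-x_2\end{bmatrix}+g(x)\,(u-110x_1-x_2),\qquad
g(x)=(1+x_2^2)\begin{bmatrix}1+x_1^2\\x_2\end{bmatrix},\qquad y=x_1 .
\end{equation}
Its linearization $A=\left[\begin{smallmatrix}-110&-1\\1&-1\end{smallmatrix}\right]$, $B=C^\top=e_1$ is minimal. We claim that \emph{\eqref{eq:planar} is an analytic pH system on $\R^2$ with $R\succ0$ and a positive definite, radially unbounded Hamiltonian, but admits none of (i)--(iii) in Theorem~\ref{thm:generic}.}

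Use the global DA coordinates $t=x_1$ and $\eta=x_2e^{-\arctan x_1}$, and put $\chi(t)=e^{2\arctan t}$. Since $L_g\eta=0$, the port equation becomes
\begin{equation}\label{eq:planarport}
\partial_tS=\kappa(t,\eta):=\frac{t}{(1+t^2)(1+\eta^2\chi(t))}.
\end{equation}
It has the positive definite and radially unbounded solution
\[
S_0=\frac{\eta^2}{2}+\int_0^t\kappa(\tau,\eta)\,d\tau\ \ge\ \frac{\eta^2}{2}+\frac{\log(1+t^2)}{2(1+e^{\pi}\eta^2)} .
\]

We have $|\partial_\eta\kappa(\tau,\eta)|\le\frac12e^{\arctan\tau}$. Hence $\partial_{x_2}S_0=bx_1+cx_2$, where $b$ is analytic with $|b|\le\frac12e^{\pi/2}<3$, and $c=e^{-2\arctan x_1}\in(\frac1{24},24)$. The matrices $T=[g\ \ e_2]$ and $K=\left[\begin{smallmatrix}1&0\\b&c\end{smallmatrix}\right]$ are invertible, and $T^\top\nabla S_0=Kx$. The drift is therefore
\[
f=TAx=TAK^{-1}T^\top\nabla S_0 .
\]
The matrix $TAK^{-1}T^\top$ is congruent to
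\[
K^\top A=\begin{bmatrix}b-110&-1-b\\c&-c\end{bmatrix}.
\]
Its symmetric part is negative definite, because
\[
\frac{(c-1-b)^2}{4c}\le\frac c4+2+\frac4c<104<110-b .
\]
This gives the global pH form.

Now suppose that \eqref{eq:planarport} has a DA solution $S$ near some point $(t_0,\eta_0)$. Then $S(t,\eta)-S(t_0,\eta)=\int_{t_0}^t\kappa(\tau,\eta)\,d\tau$ is DA there. The integral is analytic on $\R^2$, so it is DA everywhere. Its Taylor coefficients in $\eta$ at $0$ thus have finite transcendence degree. Up to sign, they include primitives of $t\chi^j/(1+t^2)$ for all $j\ge1$.

To apply Lemma~\ref{lem:prim}, note that $\chi$ is transcendental, since it has infinitely many branches. It remains to show that
\[
(1+t^2)r'+2jr=t
\]
has no rational solution. A pole of $r$ outside $\{\pm\mathrm i\}$ is impossible by comparing orders. A pole of order $q$ at $\pm\mathrm i$ would require $j=\pm\mathrm iq$. So $r$ is a polynomial, and the left-hand side is either constant or of degree at least two. The primitives are therefore algebraically independent, a contradiction. The claim follows from Lemma~\ref{lem:red}.

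\subsection{A System with Constant Input Matrix}
Let $f,g,h$ be the data of \eqref{eq:planar}, and attach a unit inductor to its port:
\begin{equation}\label{eq:inductor}
\dot x=f(x)+g(x)\xi,\qquad\dot\xi=-h(x)+u,\qquad y=\xi .
\end{equation}
This is an analytic pH system on $\R^3$ with Hamiltonian $S_0+\xi^2/2$, and it satisfies Assumption~\ref{ass:min}. We claim that \emph{it has no invariant immersion, defined on all of $\R^3$, into a DA pH system, and no realization by a polynomial pH system with radially unbounded Hamiltonian.} The first assertion remains true if $R\succeq0$ is replaced, as in \cite{ISWF}, by nonnegative dissipated power on the range of the immersion.

Otherwise, Lemma~\ref{lem:red}(i) or (iii) provides a function $S(x,\xi)$. By \eqref{eq:port}, or by \eqref{eq:diss} with $c=0$, it equals $W(x)+\xi^2/2$ for all $\xi\in\R$. On some nonempty open set, $W$ is analytic and DA. There, the dissipation inequality reads
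\[
L_fW+\xi\,(L_gW-h)\le0\qquad\text{for all }\xi\in\R .
\]
This forces $L_gW=h$, which Section~\ref{sec:planar} has excluded. A constant input matrix thus removes the local obstruction for strict storage germs (Corollary~\ref{cor:const}), but a global obstruction can remain.

\subsection{An Open Family of Global pH Systems}
Let $n\ge2$ and $(d_f,d_g,d_h)=(1,2,3)$. Choose $A_*$ such that $A_*+A_*^\top\prec0$ and $(A_*,e_1,e_1^\top)$ is minimal. The system
\[
f_*=A_*x,\qquad g_*=(1+|x|^2)e_1,\qquad h_*=(1+|x|^2)x_1
\]
belongs to $\mathcal P$. We claim that \emph{all systems in a neighborhood of it are analytic pH systems on $\R^n$ with $R\succ0$ and radially unbounded Hamiltonian.} By Theorem~\ref{thm:generic}, almost all of them admit none of (i)--(iii).

Put $b=g/(e_1^\top g)-e_1$ and $\varphi=(h-x^\top g)/(e_1^\top g)$. Given $\varepsilon>0$, all sufficiently close systems satisfy
\[
|\D^jb|\le\varepsilon(1+|x|)^{-j},\qquad|\D^j\varphi|\le\varepsilon(1+|x|)^{1-j},\qquad j=0,1,2 .
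\]
The field $e_1+b$ is bounded and has first component $1$. Hence the problem $L_{e_1+b}W=\varphi$ with $W=0$ on $\{x_1=0\}$ has an analytic solution on $\R^n$. The function $S=\frac12|x|^2+W$ then solves \eqref{eq:port}.

Along the characteristic through $(0,w)$, the quantity $1+|x|$ lies between $r/2$ and $2r$, where $r=1+|w|+|t|$. The functions $p=\nabla W$ and $M=\nabla^2W$ satisfy
\[
\dot p=\nabla\varphi-\D b^\top p,\qquad\dot M=\nabla^2\varphi-\D b^\top M-M\,\D b-\textstyle\sum_ip_i\nabla^2b_i .
\]
At $t=0$, the equation for $W$ and its first derivatives give $|p|+|M|=O(\varepsilon r)$. As long as $|p|+|M|\le r$, both right-hand sides are $O(\varepsilon)$. For small $\varepsilon$, it follows that $|p|+|M|=O(\varepsilon(1+|x|))$ on $\R^n$.

Since $\varphi(0)=0$, we have $p(0)=0$. Therefore $\nabla S=Qx$ with the analytic matrix
\[
Q=I+\frac{\int_0^1M(sx)\,ds+p\,x^\top}{1+|x|^2}=I+O(\varepsilon),
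\]
where the estimate is uniform in $x$. For small $\varepsilon$, this gives $S\ge|x|^2/4$ and $f=AQ^{-1}\nabla S$, and the symmetric part of $AQ^{-1}$ is negative definite.

\section{Conclusion and Outlook}\label{sec:conclusion}
A system can be polynomial and port-Hamiltonian without being both at once. At an equilibrium with minimal linearization, polynomial pH realizations at strict rest states exist exactly when an algebraic strict storage germ does. For generic single-input systems with strictly passive linearization, at least two states and an input field of degree at least two, storage functions exist but none is DA. No invariant immersion into a DA pH system can then be found, whatever its dimension.

These results concern exact representations without feedthrough and do not restrict approximate ones. It remains open how to decide the criterion of Theorem~\ref{thm:criterion} for a given system, and under which conditions the semialgebraic storage function of Lemma~\ref{lem:red}(iii) suffices for a global polynomial pH realization.

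\end{document}
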